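\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Tc}{\Theta_{\mathrm c}}
\newcommand{\Td}{\Theta_{\mathrm d}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bf Tight Speed Limits for Lipschitz ODEs in Strongly Convex\\ Distributed Optimization on Every Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast coupled differential equations can minimize the average of $n$ convex $M$-Lipschitz functions plus $\frac\mu2\|x\|^2$, up to universal constants, on every connected undirected graph. We consider deterministic methods with local proximal oracles and bounded queries, in the worst case over the dimension. Time is measured by the integral $\Gamma$ of the per-agent Lipschitz constant of the vector field, and proximal steps are at most $2^\Gamma/\mu$. For large $\Gamma$, the best error has order $\Tc^2M^2/(\mu\Gamma^2)$, where $\Tc$ is an explicit graph parameter. For algorithms with a large number $N$ of rounds and unrestricted messages, it has order $\Td^2M^2/(\mu N^2)$. Both rates are attained by running a discretized heavy-ball method on a redesigned network of masses and springs. The ratio $\Tc/\Td$ is always $O(\sqrt{\log n})$, and it is $\Omega((\log n)^{1/4})$ on explicit graphs. On those graphs, dynamics of bounded per-agent gain are slower than the best algorithm by an unbounded factor.
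\end{abstract}

\section{Introduction}
Differential equations are now a standard way to explain and design accelerated optimization methods \cite{su,wibisono,zmsj}. Zhang, Uribe, Mokhtari and Jadbabaie \cite{source} brought this approach to networks. They applied an order-$s$ Runge--Kutta integrator to the heavy-ball ordinary differential equation (ODE) of the dual problem and obtained primal suboptimality $O(N^{-s/(s+1)})$ after $N$ iterations. They noted that their dependence on the graph and on the function parameters is suboptimal, and left optimality open.

This raises a question about the approach as a whole. How fast is the best ODE on a given network, and is it as fast as the best algorithm? A change of clock can produce any rate \cite{wibisono}, so time must be normalized. We charge an ODE the integral $\Gamma$ of its \emph{gain}, the Lipschitz constant of an agent's vector field with respect to the largest change in its inputs. This quantity does not depend on the clock. Lower bounds for algorithms do not settle the question, since an ODE makes infinitely many queries and its influence reaches the whole network instantly.

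Our main result (Theorem~\ref{thm:main}) answers it for objectives $g_i+\frac\mu2\|\cdot\|^2$ with $g_i$ convex and $M$-Lipschitz, in the deterministic, dimension-free oracle models of Section~\ref{sec:problem}. On a connected graph of diameter $D$, once $\Gamma$ and $N$ exceed a constant times $D\log(2D)$, the optimal errors have order
\[
\frac{\Tc^2M^2}{\mu\Gamma^2}\ \text{ for ODEs},\qquad
\frac{\Td^2M^2}{\mu N^2}\ \text{ for algorithms}.
\]
Each graph parameter is the sum of a transport term and a radius defined by a semidefinite program. Both can be polynomially smaller than $D$ and than $\sqrt\chi$, where $\chi$ is the condition number of the Laplacian. Theorem~\ref{thm:compare} shows that $\Tc/\Td$ is at most $O(\sqrt{\log n})$ but is not bounded. We also show that the ODE of \cite{source}, with an averaged output, is optimal up to constants on paths, cycles, hypercubes and expanders.

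Section~\ref{sec:problem} defines the two models and the graph parameters. Section~\ref{sec:dual} constructs a dual problem adapted to the graph, and Section~\ref{sec:algorithm} describes the method. Section~\ref{sec:analysis} proves the matching bounds. Section~\ref{sec:examples} contains examples and the separation, and Section~\ref{sec:conclusions} lists what remains open.

\vspace{2mm}
\noindent\textbf{Related work.}
Rates of order $N^{-2}$ for nonsmooth strongly convex problems appear in \cite{lan,uribe}, with network factor $\chi$ in \cite{uribe}. Communication lower bounds follow the construction of \cite{arjevani}, which splits a chain of coordinates between two groups of agents. Under local regularity assumptions, \cite{scaman17,scaman18} use it on one specially chosen graph for each value of $\chi$. Their bounds for arbitrary graphs constrain only the global objective. Time-varying networks and limited bandwidth are treated in \cite{kovalev} and \cite{tyurin}. For a single machine, \cite{muehlebach} proves lower bounds for a class of time-normalized ODEs, and \cite{ushiyama} normalizes time by numerical stability. We know of no earlier tight bound, graph by graph, in either of our models. Table~\ref{tab:rates} gives a summary.

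We use several known ideas. The upper bound relies on primal averaging for accelerated dual methods \cite{nesterov,tseng} and on optimized, possibly negative, edge weights \cite{xiao,sun}. Our parameters are relatives of the spread constant \cite{abs} and of Lov\'asz's orthonormal representations \cite{lovasz}. The lower bound for algorithms uses random rotations and flat regions as in \cite{woodworth}. The one for ODEs combines a resampling argument with exponential weights in the spirit of \cite{lieb}.

\begin{table}[t]
\centering\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\toprule
Approach & Suboptimality & Tight on\\
\midrule
\cite{source} & $O(N^{-s/(s+1)})$ & --\\
\cite{uribe} & $\tilde O(\chi M^2/(\mu N^2))$ & special graphs\\
This work, ODEs & $O(\Tc^2M^2/(\mu\Gamma^2))$ & every graph\\
This work, rounds & $O(\Td^2M^2/(\mu N^2))$ & every graph\\
\bottomrule
\end{tabular}
\caption{Rates for strongly convex problems. The last two rows place no limit on message length.}
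\label{tab:rates}
\end{table}

\vspace{2mm}
\noindent\textbf{Notation.}
The graph distance is $d(i,j)$, its maximum is $D$, and its mean over all $n^2$ pairs is $\bar d$. For the graph Laplacian $\mathcal L$ we put $\chi=\lambda_{\max}(\mathcal L)/\lambda^+_{\min}(\mathcal L)$. For a family of vectors $u=(u_1,\dots,u_n)$ we write $\bar u=\frac1n\sum_iu_i$. Matrices of size $n$ act on such families blockwise, and $\|u\|_L^2=\sum_{i,j}L_{ij}\ip{u_i,u_j}$. A matrix has \emph{range} $r$ if its $(i,j)$ entry vanishes whenever $d(i,j)>r$. The letters $c,C$ denote positive universal constants.

\section{Problem Formulation}\label{sec:problem}
A set of $n\ge2$ agents seeks the minimizer $x^*$ of
\begin{equation}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n g_i(x)+\frac\mu2\|x\|^2,\qquad x\in\R^p,
\end{equation}
where $\mu>0$. We write $f^*=f(x^*)$.

\begin{assumption}\label{as:graph}
The communication graph is static, undirected and connected.
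\end{assumption}
\begin{assumption}\label{as:fun}
Each $g_i$ is convex and $M$-Lipschitz.
\end{assumption}

No differentiability is assumed. Only agent $i$ can evaluate
\[
\prox_{\lambda g_i}(q)=\arg\min_x\{\lambda g_i(x)+\tfrac12\|x-q\|^2\}.
\]
Up to scaling, the dual oracle of \cite{source} is the case $\lambda=1/\mu$.

\begin{definition}\label{def:flow}
A \emph{flow with budget $\Gamma$} gives agent $i$ a state $z_i$ in a finite-dimensional normed space, with an initial value independent of the objectives. For $0\le t\le T$,
\[
\dot z_i=G_i(t,z,x),\qquad x_i=\prox_{\lambda_i(t)g_i}(q_i(t,z_i)).
\]
All maps are piecewise continuous in $t$. The query map $q_i(t,\cdot)$ is $1$-Lipschitz, the output $\hat x_i$ is a $1$-Lipschitz function of $z_i(T)$, and $0<\lambda_i(t)\le2^\Gamma/\mu$. Moreover,
\begin{multline}\label{eq:gain}
\|G_i(t,z,x)-G_i(t,z',x')\|\\
\le\Lambda(t)\max_{j:\,d(i,j)\le1}\max\{\|z_j-z_j'\|,\|x_j-x_j'\|\},
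\end{multline}
where the \emph{gain} $\Lambda$ satisfies $\int_0^T\Lambda(t)\,dt\le\Gamma$.
\end{definition}

The vector field may be nonlinear, time-varying and unstable, and the states need not lie in the span of earlier oracle answers. The bound on $\lambda_i$ prevents the oracle from injecting arbitrarily large signals. Our methods use $\lambda_i\le7/\mu$.

\begin{definition}\label{def:alg}
In an \emph{$N$-round algorithm}, neighbors exchange arbitrary messages $N$ times. Before each exchange and after the last one, each agent may compute arbitrarily and call its oracle adaptively. A call at $(\lambda,q)$ returns $\prox_{\lambda g_i}(q)$, the value $g_i(q)$ and the least-norm subgradient at $q$. Agent $i$ finally outputs $\hat x_i$.
\end{definition}

A method of either kind is specified for every dimension $p$. It may depend on the graph, $\mu$, $M$ and its budget.

\begin{assumption}\label{as:bounded}
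Methods are deterministic. The norms of their query points and outputs, and the number of calls of an algorithm, are at most some $B<\infty$ that does not depend on $p$ or on the objectives.
\end{assumption}

The error of a method is the supremum of $f(\hat x_i)-f^*$ over dimensions, objectives and agents. Let $\mathcal E_{\rm c}(\Gamma)$ be the infimum of the error over flows with budget $\Gamma$, and $\mathcal E_{\rm d}(N)$ the infimum over $N$-round algorithms.

We now define the graph parameters. The \emph{spread} is
\[
\sigma=\max\Big\{\frac1n\sum_i|u_i-\bar u|:\ u\in\R^n,\ |u_i-u_j|\le d(i,j)\Big\}.
\]
Let $\vartheta(r,\varepsilon)$ be the maximum of $\|\bar a\|$ over Euclidean vectors $a_i,b_i$ of norm at most one such that
\begin{equation}\label{eq:theta}
\begin{gathered}
\bar a=\bar b,\qquad \ip{a_i,b_i}=0\ \text{ for all }i,\\
|\ip{a_i,b_j}|\le\varepsilon\ \text{ whenever }d(i,j)\le r.
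\end{gathered}
\end{equation}
A large value means that two families share a large mean although they look orthogonal within distance $r$. For $\delta\in\{0,\frac12\}$, put
\[
\tau_\delta=\min\{r\in\mathbb Z_{\ge1}:\vartheta(r,\delta^r)\le\tfrac14\},\qquad
\Theta_\delta=\sigma+\tau_\delta .
\]
Our parameters are $\Tc=\Theta_{1/2}$ and $\Td=\Theta_0$.

The indicator of $\lfloor n/2\rfloor$ nodes shows that $\sigma\ge4/9$, and clearly $\sigma\le\bar d\le D$. Since $\|\bar a\|^2=n^{-2}\sum_{i,j}\ip{a_i,b_j}$, we also have $\tau_0\le\tau_{1/2}\le\max\{D,4\}$.

\section{Dual Domain Representation}\label{sec:dual}
The dual problem of \cite{source} enforces consensus with the graph Laplacian and leaves the strong convexity where it is. We treat both the matrix and the allocation of strong convexity as design variables.

\begin{definition}
A \emph{design} consists of a probability vector $m$ with $m_i\ge1/(7n)$ and a symmetric matrix $L$ with $L\one=0$ and $0\preceq L\preceq\diag(m)$. Its range is that of $L$. It has \emph{constants} $0<\alpha\le\beta$ if every family of vectors $u$ satisfies
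\[
\frac1n\sum_i\|u_i-\bar u\|\le\alpha\|u\|_L,\quad
\Big\|\sum_im_iu_i-\bar u\Big\|\le\beta\|u\|_L .
\]
We write $W=\diag(m)^{-1}L$.
\end{definition}

One may think of $m$ as masses and of $L$ as springs, some of which may have negative stiffness. Given a center $\tilde x\in\R^p$, define for $\mathbf x=(x_1,\dots,x_n)$
\begin{align*}
F(\mathbf x)={}&\frac1n\sum_i\big[g_i(x_i)+\mu\ip{\tilde x,x_i}\big]\\
&+\frac\mu2\sum_im_i\|x_i-\tilde x\|^2-\frac\mu2\|\tilde x\|^2 .
\end{align*}
Then $F(x,\dots,x)=f(x)$. The dual function is
\[
\varphi(w)=\max_{\mathbf x}\{\ip{w,\sqrt L\,\mathbf x}-F(\mathbf x)\}.
\]
Put $\lambda_i=1/(n\mu m_i)\le7/\mu$. In the variable
\begin{equation}\label{eq:change}
y=(\mu\diag(m))^{-1}\sqrt L\,w,
\end{equation}
the maximizer $\mathbf x(w)$ is computed locally:
\begin{equation}\label{eq:response}
x_i=\prox_{\lambda_ig_i}\big(y_i+(1-\mu\lambda_i)\tilde x\big).
\end{equation}

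\begin{lemma}\label{lem:dual}
The function $\varphi$ is convex, $\varphi\ge-f^*$, and $\nabla\varphi(w)=\sqrt L\,\mathbf x(w)$ is $(1/\mu)$-Lipschitz. Every family $X$ satisfies
\begin{equation}\label{eq:round}
f(\bar X)-F(X)\le\big(M\alpha+\mu\beta\|\bar X-\tilde x\|\big)\|X\|_L .
\end{equation}
The term with $\beta$ can be omitted if $m$ is uniform.
\end{lemma}
\begin{proof}
The function $\varphi$ is a maximum of affine functions, and the choice $x_i=x^*$ gives $\varphi\ge-f^*$. Since $F$ is $\mu$-strongly convex for the norm $\|\cdot\|_{\diag(m)}\ge\|\cdot\|_L$, the maximizer is unique, which gives the gradient. The difference $u=\mathbf x(w)-\mathbf x(w')$ satisfies $\mu\|u\|_L^2\le\ip{w-w',\sqrt Lu}$, which gives the Lipschitz bound.

For \eqref{eq:round}, compare $F(\bar X,\dots,\bar X)$ with $F(X)$. The terms $g_i$ contribute at most $\frac Mn\sum_i\|X_i-\bar X\|$, and the linear terms cancel. By convexity, the quadratic terms contribute at most $\mu\ip{\bar X-\tilde x,\bar X-\sum_im_iX_i}$.
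\end{proof}

The next lemma finds a distribution on the nodes that can be averaged quickly, and ties every agent to it.

\begin{lemma}\label{lem:design}
Let $\delta\in\{0,\frac12\}$, $r=\tau_\delta$ and $\Theta=\Theta_\delta$. There is a design of range $r$ with constants
\[
\alpha=54\Theta/r,\qquad\beta=\alpha+4\lceil D/r\rceil .
\]
If $\delta=\frac12$, it also satisfies $\sum_j|W_{ij}|\le2^r$ for all $i$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\delta^r$.

\emph{\textbf{Step 1: Dualize the definition of $\vartheta$.}}
Consider minimizing $\frac12\sum_i\zeta_i+\varepsilon\sum_{i\ne j}|H_{ij}|$ over $\zeta\ge0$ and symmetric $H$ of range $r$, subject to
\begin{equation}\label{eq:sdp}
H\succeq\one\one^T/n^2,\qquad H\preceq\diag(\zeta)\ \text{ on }\one^\perp .
\end{equation}
The point $H=2I$, $\zeta=3\cdot\one$ is strictly feasible, so there is no duality gap. The dual maximizes $\one^TU\one/n^2$ over $U,V\succeq0$ with $V\one=0$, $U_{ii}=V_{ii}\le\frac12$, and $|U_{ij}-V_{ij}|\le\varepsilon$ for $d(i,j)\le r$.

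If $U,V$ are the Gram matrices of $(u_i),(v_i)$, then $a_i=(u_i,v_i)$ and $b_i=(u_i,-v_i)$ satisfy \eqref{eq:theta}. Hence the optimal value is at most $1/16$. Fix a feasible pair with value at most $1/8$, and put
\[
h_i=\varepsilon\sum_{j\ne i}|H_{ij}|,\qquad\omega_i=\frac1n+4\zeta_i+8h_i .
\]
Then $\sum_i\omega_i\le2$.

\emph{\textbf{Step 2: Find a distribution with a spectral gap.}}
Let $\tilde H_{ij}=H_{ij}/\sqrt{\omega_i\omega_j}$ and $w_i=1/(n\sqrt{\omega_i})$. Then $w_i^2\le1/n$, and $\|w\|^2\ge\frac12$ by Cauchy--Schwarz. By \eqref{eq:sdp}, $\tilde H\succeq ww^T$, and $\tilde H\preceq\frac14I$ on $w^\perp$. So the top eigenvalue $\lambda$ of $\tilde H$ is at least $\frac12$, and all others lie in $[0,\frac14]$.

Let $\psi$ be a unit top eigenvector and let $w'$ be the projection of $w$ on $\psi^\perp$. From $\|w'\|^4\le w'^T\tilde Hw'\le\frac14\|w'\|^2$ we get $\ip{w,\psi}^2\ge\frac14$. The probability vector $\nu_i=\psi_i^2$ therefore satisfies, by Cauchy--Schwarz,
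\begin{equation}\label{eq:overlap}
\sum_i\min\{\nu_i,1/n\}\ge\frac12\Big(\sum_i\sqrt{\nu_i/n}\Big)^2\ge\frac18 .
\end{equation}
Define $L_1=\diag(\psi)(I-\tilde H/\lambda)\diag(\psi)$. It has range $r$, and $L_1\one=0$. With $u_\nu=\sum_i\nu_iu_i$ and $\Var_\nu u=\sum_i\nu_i\|u_i-u_\nu\|^2$, the eigenvalue bounds give
\begin{equation}\label{eq:gap}
\tfrac12\Var_\nu u\le\|u\|_{L_1}^2\le\Var_\nu u .
\end{equation}
In particular, $L_1\preceq\diag(\nu)$.

Consider the matrix of absolute values of the entries of $\varepsilon(I-\tilde H/\lambda)$. Its diagonal is at most $\frac12$, and its off-diagonal quadratic form is at most $2\sum_ih_ix_i^2/\omega_i\le\frac14\|x\|^2$ in absolute value. So its norm is at most one. Thus $\nu_i'=\varepsilon\sum_j|(L_1)_{ij}|$ satisfies
\begin{equation}\label{eq:abs}
\sum_i\nu_i'\xi_i\le\Big(\sum_i\nu_i\xi_i^2\Big)^{1/2}\quad\text{for all }\xi\ge0 .
\end{equation}

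\emph{\textbf{Step 3: Transport the uniform distribution to $\nu$.}}
Let $u\in\R^n$ satisfy $|u_i-u_j|\le d(i,j)$. The function
\[
\phi(s)=\sum_{i,j}(L_1)_{ij}\cos(s(u_i-u_j))
\]
equals $\|\cos(su)\|_{L_1}^2+\|\sin(su)\|_{L_1}^2\in[0,1]$, and its frequencies are at most $r$. Bernstein's inequality states that $\|\phi'\|_\infty\le r\|\phi\|_\infty$ for trigonometric sums with such frequencies \cite{boas}. Applying it twice gives
\[
\Var_\nu u\le2\|u\|_{L_1}^2=\phi''(0)\le r^2 .
\]
Summing $|\bar u-u_\nu|\le|u_i-\bar u|+|u_i-u_\nu|$ with the weights in \eqref{eq:overlap} yields $|\bar u-u_\nu|\le8(\sigma+r)=8\Theta$. By Kantorovich--Rubinstein duality, some coupling $(\pi_{ij})$ of the uniform distribution and $\nu$ has $\sum\pi_{ij}d(i,j)\le8\Theta$.

\emph{\textbf{Step 4: Place springs along the transport paths.}}
Join $i$ to $j$ by $\ell_{ij}=\lceil d(i,j)/r\rceil$ hops of length at most $r$, and give each hop the weight $\pi_{ij}$. Let $L_2$ be the Laplacian of all these weighted hops. Their total weight is at most $Z:=9\Theta/r\ge9$. Set
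\[
L=\frac{L_1+L_2}{5Z},\qquad
m_i=\frac{a/n+\nu_i+\nu_i'+2(L_2)_{ii}}{5Z},
\]
with $a$ chosen so that $\sum_im_i=1$. Since $\sum_i\nu_i'\le1$, we have $Z-2\le a\le5Z$, and so $m_i\ge1/(7n)$. The $i$th absolute row sum of $L_2$ is $2(L_2)_{ii}$. This gives $L\preceq\diag(m)$ and, when $\delta=\frac12$, the bound on $W$.

For a family of vectors $u$, let $\xi_i=\|u_i-u_\nu\|$, and let $\xi_{ij}$ be the maximum of $\xi$ along the path from $i$ to $j$. It is at most $\xi_j$ plus the sum of the norms of the increments of $u$ along the path. By Cauchy--Schwarz and \eqref{eq:gap},
\[
\sum_{i,j}\pi_{ij}\xi_{ij}\le Y:=\sqrt2\|u\|_{L_1}+\sqrt Z\|u\|_{L_2}\le3Z\|u\|_L .
\]
Each of $\frac1n\sum\xi_i$, $\sum\nu_i\xi_i$ and $\sum\nu_i'\xi_i$ is therefore at most $Y$, the last by \eqref{eq:abs}. Also, $\sum2(L_2)_{ii}\xi_i\le4\lceil D/r\rceil Y$. It follows that $\frac1n\sum\|u_i-\bar u\|\le2Y\le\alpha\|u\|_L$, and
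\[
\Big\|\sum_im_iu_i-\bar u\Big\|\le\Big(2+\frac{2+4\lceil D/r\rceil}{5Z}\Big)Y\le\beta\|u\|_L .
\]
\end{proof}

\section{Algorithm}\label{sec:algorithm}
\subsection{The heavy-ball method on a design}
In the variable \eqref{eq:change}, the dual heavy-ball ODE $\ddot w+\frac3t\dot w+\mu\nabla\varphi(w)=0$ becomes
\[
\ddot y+\tfrac3t\dot y+W\mathbf x=0,
\]
with $\mathbf x$ given by \eqref{eq:response}. Algorithm~\ref{alg} is its Nesterov-type discretization. For a design of range $r$, one call uses at most $rK+2D$ rounds. It satisfies Assumption~\ref{as:bounded}, because $\|\prox_{\lambda g_i}(q)-q\|\le\lambda M$ and all other operations are fixed linear combinations.

\begin{algorithm}[ht]
\caption{Heavy-ball method on a design, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Input: design $(m,L)$, center $\tilde x$, iteration count $K$
\State $y_i^{-1}=y_i^0=0$
\For{$k=0,\dots,K-1$}
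\State $\tilde y_i^k=y_i^k+\frac{k-1}{k+2}(y_i^k-y_i^{k-1})$
\State $x_i^k=\prox_{\lambda_ig_i}(\tilde y_i^k+(1-\mu\lambda_i)\tilde x)$
\State Relay the vectors $x_j^k$ for $r$ rounds
\State $y_i^{k+1}=\tilde y_i^k-\frac{k+1}{k+2}\sum_jW_{ij}x_j^k$
\EndFor
\State $X_i=\sum_{k<K}\frac{2(k+1)}{K(K+1)}x_i^k$
\State Compute and return $\bar X$, using a breadth-first tree
\end{algorithmic}
\end{algorithm}

\subsection{Programs as dynamical systems}\label{sec:program}
A \emph{program of gain $A$} is a sequence of steps acting on local registers. In one step, each agent queries its oracle at a $1$-Lipschitz function of its filled registers. It then fills new registers with an $A$-Lipschitz function, in the sense of \eqref{eq:gain}, of the filled registers and answers in its neighborhood.

A program with $N$ steps is reproduced exactly by an ODE of gain $A$ on $[0,N]$. The state consists of all registers, with the maximum norm, and unfilled registers start at zero. During $[k,k+1)$, the derivative of each register of step $k$ is its prescribed function, and all other derivatives are zero. The inputs of that function stay constant on the interval, so the register ends at the prescribed value.

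\begin{remark}\label{rem:rk}
Take a flow of gain at most $\Lambda$ and apply $N$ steps of a fixed explicit Runge--Kutta method with step size at most $1/\Lambda$. Storing the stages and their increments as registers gives a program with $O(N)$ steps and gain $O(1)$. Our lower bound for flows thus covers such direct discretizations, under the same restrictions on queries, with constants that depend on the integrator.
\end{remark}

\section{Convergence analysis}\label{sec:analysis}
We first analyze Algorithm~\ref{alg}, then build the hard instances, and then prove the main theorem.

\begin{lemma}\label{lem:upper}
Let a design have range $r$ and constants $(\alpha,\beta)$, and let $N\ge C(r\beta+r+D)\log(2\beta/\alpha)$. Repeated calls of Algorithm~\ref{alg} give, within $N$ rounds, an error of at most
\[
288\,(r\alpha M)^2/(\mu N^2).
\]
If $\sum_j|W_{ij}|\le2^r$ for all $i$, a flow with budget $CN$ produces the same output.
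\end{lemma}
\begin{proof}
Under \eqref{eq:change}, one call is the iteration
\[
u_k=w_k+\tfrac{k-1}{k+2}(w_k-w_{k-1}),\quad
w_{k+1}=u_k-\mu\tfrac{k+1}{k+2}\nabla\varphi(u_k),
\]
with $w_{-1}=w_0=0$. Put $\theta_k=\frac2{k+2}$, $\gamma_k=\frac{\mu(k+1)}2$, $S_k=\frac{\mu k(k+1)}4$ and $v_k=w_k+\frac{k-1}2(w_k-w_{k-1})$. Then
\begin{gather*}
w_{k+1}=(1-\theta_k)w_k+\theta_kv_{k+1}=u_k+\theta_k(v_{k+1}-v_k),\\
v_{k+1}=v_k-\gamma_k\sqrt L\,\mathbf x^k .
\end{gather*}
Also $S_{k+1}=S_k+\gamma_k$, $S_{k+1}\theta_k=\gamma_k$ and $S_{k+1}\theta_k^2\le\mu$. The tangent of $\varphi$ at $u_k$ is $w\mapsto\ip{w,\sqrt L\,\mathbf x^k}-F(\mathbf x^k)$. Smoothness and convexity give
\begin{align*}
S_{k+1}\varphi(w_{k+1})\le{}&S_k\varphi(w_k)-\gamma_kF(\mathbf x^k)\\
&+\ip{v_{k+1},v_k-v_{k+1}}+\tfrac12\|v_{k+1}-v_k\|^2 .
\end{align*}
The second line equals $\frac12\|v_k\|^2-\frac12\|v_{k+1}\|^2$. Sum over $k$ and use $v_K=-S_K\sqrt LX$, $\varphi\ge-f^*$ and convexity of $F$:
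\begin{equation}\label{eq:pd}
F(X)+\tfrac12S_K\|X\|_L^2\le f^* .
\end{equation}

Let $R(x)=\sqrt{2\mu(f(x)-f^*)}$. Then $R(x)\ge\mu\|x-x^*\|$ and $R(0)\le M$. Adding \eqref{eq:round} to \eqref{eq:pd} and maximizing over $\|X\|_L$ gives
\[
R(\bar X)\le\tfrac2K\big(M\alpha+\beta R(\bar X)+\beta R(\tilde x)\big).
\]
For $K\ge4\beta$ this implies $R(\bar X)\le\frac4K(M\alpha+\beta R(\tilde x))$.

Start from $\tilde x=0$ and make $\lceil\log_2(\beta/\alpha)\rceil$ calls with $K=\lceil8\beta\rceil$, each centered at the previous output. The resulting center satisfies $\beta R(\tilde x)\le2M\alpha$. A last call with $K=\lceil N/(2r)\rceil$ gives $R(\bar X)\le24r\alpha M/N$, which is the claimed error. The condition on $N$ keeps the total within $N$ rounds.

For the last statement, agent $i$ forms $2^{-r}\sum_jW_{ij}x_j^k$ and doubles it $r$ times. Relaying is copying, and averaging on a tree uses convex combinations. Every other operation has absolute coefficient sum at most $8$. The method is thus a program of gain $8$ with $O(N)$ steps.
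\end{proof}

The hard instances consist of hidden directions that become discoverable one after another.

\begin{definition}
A \emph{$(\delta,h)$-chain} in $\R^{p_0}$ gives each agent $i$ an orthonormal family $\mathcal R_i$ of \emph{links}, and each link $\rho$ an integer \emph{release time} $t_\rho\ge0$. It also specifies a unit vector $x^\circ$ orthogonal to all links, and vectors $s_0,s_1$ with $0<\|s_0\|=\|s_1\|\le1$. We require:
\begin{itemize}
\item[(C1)] $s_0-s_1=\bar v$ for some $v_i\in\operatorname{span}\mathcal R_i$ with $\|v_i\|\le1$.
\item[(C2)] The positive release times of one agent are distinct. Each link is orthogonal to all but at most three links of any one agent.
\item[(C3)] If $\rho\in\mathcal R_i$, $\rho'\in\mathcal R_j$ and $k=t_\rho-t_{\rho'}-d(i,j)>0$, then $|\ip{\rho,\rho'}|\le\delta^k$.
\item[(C4)] $s_0$ is orthogonal to all links with $t_\rho>0$. The vector $s_1$ is orthogonal to $s_0$ and to all links with $t_\rho\le h$.
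\end{itemize}
\end{definition}

\begin{lemma}\label{lem:chain}
For $\delta\in\{0,\frac12\}$ and every integer $h\ge4D$, there is a $(\delta,h)$-chain with $\ip{s_0,x^\circ}\ge\Theta_\delta/(87h)$.
\end{lemma}
\begin{proof}
\emph{\textbf{Step 1: A chain for the spread.}}
Take $u$ attaining $\sigma$. Centering and halving the signs of $u_i-\bar u$ gives $\epsilon_i\in[-1,1]$ with $\bar\epsilon=0$ and $\frac1n\sum\epsilon_iu_i=\sigma/2$. For $\omega$ uniform on $[0,1)$, the function $\lfloor u_i+\omega\rfloor$ is $1$-Lipschitz and has mean $u_i$. After rounding and translating, we may therefore assume $u_i\in\{0,\dots,D\}$ and $\frac1n\sum\epsilon_iu_i\ge\sigma/2$.

Let $K=h+2D$ and take an orthonormal basis $e_1,\dots,e_K,e_1',\dots,e'_{K+D}$. For $1\le l\le K$, give agent $i$ the link
\[
\rho_{i,l}=(e_l-e'_{l+u_i})/\sqrt2,\qquad t_{\rho_{i,l}}=\max\{l-D,0\}.
\]
Links $\rho_{i,l}$ and $\rho_{j,l'}$ are orthogonal unless $l=l'$ or $l+u_i=l'+u_j$. In both cases $|l-l'|\le d(i,j)$, which gives (C2) and (C3).

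Put $v_i=\epsilon_iK^{-1/2}\sum_l\rho_{i,l}$. Since $\bar\epsilon=0$, condition (C1) holds with
\[
s_0=\frac1{n\sqrt{2K}}\sum_i\epsilon_i\sum_{l=1}^{u_i}e_l'
\]
and with $s_1$ obtained by replacing $e'_l$ by $e'_{K+l}$. Their norms are at most $\sqrt{D/(2K)}$, and their supports give (C4). Let $x^\circ$ be the normalized sum of all basis vectors. Then
\[
\ip{s_0,x^\circ}\ge\frac{\sigma}{2\sqrt{2K(2K+D)}}\ge\frac\sigma{15h}.
\]
If $\tau_\delta=1$, this proves the lemma, because $\sigma\ge4/9$.

\emph{\textbf{Step 2: A chain for the radius.}}
Let $r=\tau_\delta-1\ge1$. Take vectors satisfying \eqref{eq:theta} with $\varepsilon=\delta^r$ and $\|\bar a\|>\frac14$. Let $o_1,\dots,o_n$ be unit vectors in the plane with sum zero. Replace $a_i$ by $(a_i,o_i,0)$ and $b_i$ by $(b_i,0,o_i)$. This preserves \eqref{eq:theta} and $\|\bar a\|$, and puts all norms in $[1,\sqrt2]$.

Let $a_i^l=a_i$ for even $l$ and $a_i^l=b_i$ for odd $l$. Let $K=\lfloor h/r\rfloor+2\le3h/r$, and take an orthonormal basis $e_0,\dots,e_K$. For $0\le l<K$, set
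\[
\rho_{i,l}=\frac{(e_l-e_{l+1})\otimes a_i^l}{\sqrt2\,\|a_i^l\|},\qquad t_{\rho_{i,l}}=rl .
\]
The links of one agent are orthonormal because $a_i\perp b_i$, and (C2) is clear. In (C3), only consecutive indices with $d(i,j)<r$ matter, and then the inner product is at most $\delta^r$ in absolute value.

The vectors $v_i=(2K)^{-1/2}\sum_l\|a_i^l\|\rho_{i,l}$ have norm at most one. Since $\bar a=\bar b$, their mean telescopes. Thus (C1) and (C4) hold with
\[
s_0=\frac{e_0\otimes\bar a}{2\sqrt K},\qquad s_1=\frac{e_K\otimes\bar a}{2\sqrt K}.
\]
For $x^\circ$ in the direction of $\sum_le_l\otimes\bar a$, we get $\ip{s_0,x^\circ}\ge1/(12K)\ge\tau_\delta/(72h)$. The better of the two chains proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
There are universal constants $c,C,C_0>0$ with the following property. Under Assumptions~\ref{as:graph}--\ref{as:bounded}, for all $\Gamma,N\ge C_0D\log(2D)$:\\
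(i) flows satisfy
\[
c\,\frac{\Tc^2M^2}{\mu\Gamma^2}\le\mathcal E_{\rm c}(\Gamma)\le C\,\frac{\Tc^2M^2}{\mu\Gamma^2};
\]
(ii) algorithms satisfy
\[
c\,\frac{\Td^2M^2}{\mu N^2}\le\mathcal E_{\rm d}(N)\le C\,\frac{\Td^2M^2}{\mu N^2}.
\]
\end{theorem}
\begin{proof}
The designs of Lemma~\ref{lem:design} have $r\alpha=54\Theta_\delta$, $r\beta+r\le CD$ and $\beta/\alpha\le2D$. Both upper bounds therefore follow from Lemma~\ref{lem:upper}. We prove the lower bounds in four steps.

\emph{\textbf{Step 1: Turn a chain into objectives.}}
Let $\Pi_i$ be the projection on $\operatorname{span}\mathcal R_i$. For a $p\times p_0$ matrix $O$ with orthonormal columns, put
\begin{equation}\label{eq:hard}
g_i(x)=\tfrac M2\big(\|\Pi_iO^Tx\|-\ip{Os_0,x}\big).
\end{equation}
These functions satisfy Assumption~\ref{as:fun}. By (C1), $f(x)\ge-\frac M2\ip{Os_1,x}$. Bounding $f^*$ by the minimum along the line through $Ox^\circ$ gives
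\begin{equation}\label{eq:error}
f(x)-f^*\ge\frac{M^2}{8\mu}\ip{s_0,x^\circ}^2-\frac M2|\ip{Os_1,x}| .
\end{equation}
It remains to show that, for random $O$ and large $p$, the output is almost orthogonal to $Os_1$.

\emph{\textbf{Step 2: For a flow, resample one direction.}}
Use Lemma~\ref{lem:chain} with $\delta=\frac12$ and $h=\lceil23\Gamma\rceil$. The \emph{test vectors} are the links, labeled by their owners, and $s_1/\|s_1\|$. Let $[O,\xi]$ be a uniformly random $p\times(p_0+1)$ matrix with orthonormal columns. For a test vector $e$, put
\[
O_e=O+(\xi-Oe)e^T .
\]
The matrix $[O_e,Oe]$ is $[O,\xi]$ times a fixed orthogonal matrix, so it has the same distribution.

Write $z_i,q_i,x_i$ for the states, queries and answers of the flow on the instance $O$. Write $z_i^e,q_i^e,x_i^e$ for those on $O_e$, and put $\Delta_i^e=\|z_i-z_i^e\|$. Let
\[
\eta(t)=\sum_{i,e}\big(|\ip{\xi,q_i}|+|\ip{Oe,q_i^e}|\big).
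\]
Given $O$, the vector $\xi$ is uniform on the unit sphere of a space of dimension $p-p_0$. The same holds for $Oe$ given $O_e$. Each inner product in $\eta$ thus has mean absolute value at most $B/\sqrt{p-p_0}$, and $\E\eta(t)\to0$ uniformly in $t$ as $p\to\infty$. Since query maps are $1$-Lipschitz,
\begin{equation}\label{eq:key}
|\ip{Oe,q_i}|+|\ip{\xi,q_i}|\le\Delta_i^e+\eta .
\end{equation}
In words, a query can point along a hidden direction only as far as the state is sensitive to that direction.

With $\kappa=\lambda_i(t)M/2$, the oracle of \eqref{eq:hard} is $q\mapsto q-O\psi(O^Tq)$, where
\[
\psi(w)=-\kappa s_0+\theta\,\Pi_i(w+\kappa s_0)
\]
for a scalar $\theta=\theta(w)\in[0,1]$. The oracle and $\psi$ are $1$-Lipschitz, being a proximal map and the residual of one. Change the query and the matrix in turn, and use \eqref{eq:key}:
\begin{align}
\|x_i-x_i^e\|&\le\Delta_i^e+\|(O_e-O)^Tq_i\|\nonumber\\
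&\qquad+\|(O_e-O)\psi(O^Tq_i)\|\nonumber\\
&\le2\Delta_i^e+\eta+\sqrt2\,|\ip{e,\psi(O^Tq_i)}| .\label{eq:answer}
\end{align}
Expand $\Pi_i$ and apply \eqref{eq:key} to the links of agent $i$:
\begin{multline}\label{eq:leak}
|\ip{e,\psi(O^Tq_i)}|\le\kappa|\ip{e,s_0}|\\
+\sum_{\rho\in\mathcal R_i}|\ip{e,\rho}|\big(\Delta_i^\rho+\eta+\kappa|\ip{\rho,s_0}|\big).
\end{multline}

\emph{\textbf{Step 3: Bound all sensitivities together.}}
Give a link $e\in\mathcal R_j$ the weights $w_i^e=2^{d(i,j)-t_e}$. Give $e=s_1/\|s_1\|$ the weights $w_i^e=2^{-h}$. Weights at neighboring agents differ by a factor of at most two, and
\begin{equation}\label{eq:weights}
|\ip{e,s_0}|\le w_i^e,\qquad
\sum_{\rho\in\mathcal R_i}|\ip{e,\rho}|\,w_i^\rho\le3w_i^e .
\end{equation}
The first inequality follows from (C4). In the second, $w_i^\rho=2^{-t_\rho}$. If $e$ is a link, each term is at most $w_i^e$ by (C3), and at most three are nonzero. If $e=s_1/\|s_1\|$, Cauchy--Schwarz with (C2) and (C4) bounds the sum by $(\sum_{t>h}4^{-t})^{1/2}\le2^{-h}$.

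Let $\bar\kappa=2^\Gamma M/(2\mu)$ and $V(t)=\bar\kappa+\max_{i,e}\Delta_i^e(t)/w_i^e$. Combining \eqref{eq:answer}--\eqref{eq:weights} gives
\[
\|x_i-x_i^e\|\le7w_i^eV+3p_0\eta .
\]
All runs have the same initial state. Hence \eqref{eq:gain} yields
\[
V(t)\le\bar\kappa+\int_0^t\Lambda(s)\big(14V(s)+A\eta(s)\big)\,ds,
\]
where $A=3p_0/\min w_i^e$ does not depend on $p$. By Gr\"onwall's inequality, $\E V(T)\le\bar\kappa\exp(14\Gamma)+o(1)$ as $p\to\infty$.

The argument for \eqref{eq:key} also applies to the output. Since $\exp(14)<2^{21}$,
\[
\E|\ip{Os_1,\hat x_i}|\le2^{-h}\,\E V(T)+o(1)\le\frac{2^{-\Gamma}M}{2\mu}+o(1).
\]
Together with \eqref{eq:error}, this gives
\[
\mathcal E_{\rm c}(\Gamma)\ge\frac{M^2}{8\mu}\Big(\frac{\Tc^2}{(87h)^2}-2^{1-\Gamma}\Big).
\]
As $\Tc\ge1$, part (i) follows when $C_0$ is large enough.

\emph{\textbf{Step 4: For an algorithm, hide unreleased links.}}
Use Lemma~\ref{lem:chain} with $\delta=0$ and $h=N$. Fix a number $\eta>0$, and replace $\|\Pi_iO^Tx\|$ in \eqref{eq:hard} by
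\[
\Big(\sum_{\rho\in\mathcal R_i}\max\{|\ip{O\rho,x}|-\eta,0\}^2\Big)^{1/2}.
\]
This is the distance to a convex set, so Assumption~\ref{as:fun} still holds. The bound \eqref{eq:error} loses at most $M\eta\sqrt{p_0}$.

Consider an auxiliary run in which calls made after $t$ rounds are answered with the links $t_\rho>t$ deleted from the sum. An agent halts if it would violate Assumption~\ref{as:bounded}. In this run, whatever agent $i$ computes after $t$ rounds depends only on $Os_0$ and on the vectors $O\rho'$ with $\rho'\in\mathcal R_j$ and $t_{\rho'}+d(i,j)\le t$.

By (C3) and (C4), each deleted link $O\rho$ of agent $i$ is orthogonal to all of these vectors. Conditionally on them it is uniform on a sphere, so $\E|\ip{O\rho,q}|\le B/\sqrt{p-p_0}$ for each query $q$. The same bound holds for $\ip{Os_1,\hat x_i}$. For large $p$, a union bound gives an $O$ for which all these inner products are below $\eta$ in absolute value.

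For this $O$, the auxiliary answers are the true ones. The two functions agree near $q$, so values and subgradients agree. The auxiliary proximal point differs from $q$ by a vector orthogonal to the deleted links, so the functions agree there too. The true function is nowhere smaller, so it has the same proximal point. The runs therefore coincide, and no agent halts. Letting $\eta\to0$ in \eqref{eq:error} proves (ii).
\end{proof}

\section{Examples and a separation}\label{sec:examples}
We begin with the ODE of \cite{source}. Take $m_i=1/n$, $\tilde x=0$ and $W=\mathcal L/\lambda_{\max}(\mathcal L)$. This is a design with $\alpha=\sqrt\chi$. Up to the normalization of $\mathcal L$, their system is
\begin{equation}\label{eq:source}
\ddot y+\tfrac5t\dot y+4W\mathbf x=0,\qquad y(1)=\dot y(1)=0 .
\end{equation}

\begin{lemma}\label{lem:source}
For $T\ge2$, let $X=\frac2{T^2-1}\int_1^Tt\,\mathbf x(t)\,dt$ along \eqref{eq:source}. Then
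\[
f(\bar X)-f^*\le\frac{(\chi+\frac14)M^2}{\mu(T^2-1)},
\]
and $\bar X$ is the output of a flow with budget $C(T+D)$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:source} is the image under \eqref{eq:change} of $\ddot w+\frac5t\dot w+4\mu\nabla\varphi(w)=0$ with zero initial data. The vector $v=w+\frac t4\dot w$ satisfies $\dot v=-\mu t\sqrt L\,\mathbf x$. Let
\[
V=\tfrac{\mu t^2}4(\varphi(w)+f^*)+\tfrac12\|v\|^2 .
\]
Since $\varphi+f^*\ge0$,
\[
\dot V\le\mu t\big(\varphi(w)+f^*-\ip{\nabla\varphi(w),w}\big)=\mu t\big(f^*-F(\mathbf x)\big).
\]
Also, $V(1)\le\frac\mu4(F(0)-\min F)\le M^2/8$. With $S=\mu(T^2-1)/2$, integration gives $F(X)+\frac S2\|X\|_L^2\le f^*+M^2/(8S)$. The bound follows from \eqref{eq:round}. The system for $(y,\dot y,X)$ has gain at most $13$, and the final average is a program with $O(D)$ steps.
\end{proof}

\begin{theorem}\label{thm:compare}
(i) On every connected graph,
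\[
\sigma\le\Td\le\Tc\le C\min\{\bar d,\ \sqrt\chi,\ \sigma\sqrt{\log n}\}.
\]
For all large $N$, error $C\sigma^2(\log n)M^2/(\mu N^2)$ is attained with nonnegative edge weights and one vector per edge, direction and round.

(ii) For an integer $k\ge2$, join two points of $\{-1,1\}^{k^2}$ if their Hamming distance is at most $k$. On this graph,
\[
\Td\le C,\qquad\Tc\ge\tfrac17(\log_2n)^{1/4}.
\]
\end{theorem}
\begin{proof}
\emph{\textbf{Step 1: Prove the general bounds.}}
The first two inequalities follow from the definitions. By Markov's inequality, $\vartheta(r,2^{-r})^2\le2^{-r}+\bar d/r$. As $\bar d\ge\frac12$, this gives $\Tc\le C\bar d$. Lemma~\ref{lem:source} and Theorem~\ref{thm:main}(i) give $\Tc\le C\sqrt\chi$.

For the last bound, let $u$ be a family of vectors with $\|u_i-u_j\|\le1$ on edges, and let $\xi$ be a standard Gaussian vector. Then
\[
\sqrt{\tfrac2\pi}\,\frac1n\sum_i\|u_i-\bar u\|\le\sigma\,\E\max_{i\sim j}|\ip{\xi,u_i-u_j}|\le2\sigma\sqrt{\log n}.
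\]
So $\frac1n\sum\|u_i-\bar u\|\le S:=3\sigma\sqrt{\log n}$.

For a probability vector $w$ on the edges, let $L_w$ be the weighted Laplacian. The function $\frac1n\sum\|u_i-\bar u\|-\|u\|_{L_w}^2$ is affine in $w$, and it is concave and continuous in the Gram matrix of $u$. Its minimum over $w$ is at most $S^2/4$ for every $u$. By the minimax theorem, a single $w$ gives this bound for all $u$. Rescaling $u$ yields $\frac1n\sum\|u_i-\bar u\|\le S\|u\|_{L_w}$.

Thus $L=L_w/5$ and $m_i=(1/n+2(L_w)_{ii})/5$ form a design of range one, with $\alpha=\sqrt5S$, $\beta=n\alpha$ and $\sum_j|W_{ij}|\le1$. Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}(i) complete the proof of (i).

\emph{\textbf{Step 2: Give a fast algorithm for the graph in (ii).}}
The lazy random walk $P$ on the ordinary cube has eigenvalues $1-j/k^2$, $0\le j\le k^2$. Let $T_k$ be the Chebyshev polynomial and let $a=k^2/(k^2-1)$. Then $T_k(a)\ge1+k^2(a-1)\ge2$.

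The matrix $Q=T_k(aP)/T_k(a)$ has range one in our graph, fixes $\one$, and has norm at most $\frac12$ on $\one^\perp$. So $m_i=1/n$ and $L=\frac2{3n}(I-Q)$ form a design with $\alpha=\beta=\sqrt3$. Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}(ii) give $\Td\le C$.

\emph{\textbf{Step 3: Show that every flow is slower.}}
Fix an integer $1\le r\le\sqrt{k/48}$, and let $J$ be the set of odd integers in $[0,4r^2]$. We use the polynomial argument of \cite{nisan}. By the Markov brothers' inequality, a polynomial $q$ of degree at most $r$ satisfies $\|q'\|_\infty\le\frac12\|q\|_\infty$ on this interval. Every point of the interval is within one of $J$, so $|q(0)|\le2\max_J|q|$. By duality, there are numbers $\gamma_j$ with $\sum_J|\gamma_j|\le2$ and $q(0)=\sum_J\gamma_jq(j)$ for all such $q$.

Put $\phi(t)=1-\sum_J\gamma_jt^j$. Taking falling factorials for $q$ shows that $\phi$ and its first $r$ derivatives vanish at $1$. By Taylor's theorem, for $t\in[-1,1]$,
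\[
|\phi(t)|\le2\big(4r^2(1-t)\big)^r/r!\le2\big(12r(1-t)\big)^r .
\]
We realize $\phi$ by tensor powers, as in \cite{krivine}. For a vertex $x$, let
\begin{align*}
a_x&=\tfrac1{\sqrt3}\big(1,\ (\sqrt{|\gamma_j|}\,(x/k)^{\otimes j})_{j\in J}\big),\\
b_x&=\tfrac1{\sqrt3}\big(1,\ (-\operatorname{sign}(\gamma_j)\sqrt{|\gamma_j|}\,(x/k)^{\otimes j})_{j\in J}\big).
\end{align*}
These vectors have norm at most one, and $\ip{a_x,b_y}=\phi(t)/3$ with $t=\ip{x,y}/k^2$. In particular, $a_x\perp b_x$. Odd tensor powers have mean zero, so $\bar a=\bar b$ has norm $1/\sqrt3$.

If $d(x,y)\le r$, then $1-t\le2r/k$, and hence $|\ip{a_x,b_y}|\le(24r^2/k)^r\le2^{-r}$. Thus $\vartheta(r,2^{-r})>\frac14$. We conclude that $\tau_{1/2}>\sqrt{k/48}$, and $k=\sqrt{\log_2n}$.
\end{proof}

\begin{table}[t]
\centering\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\toprule
Graph & $\sqrt\chi$ & $D$ & $\Tc,\Td$\\
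\midrule
Path, cycle & $n$ & $n$ & $n$\\
Hypercube & $\sqrt{\log n}$ & $\log n$ & $\sqrt{\log n}$\\
Bounded-degree expander & $1$ & $\log n$ & $1$\\
Star & $\sqrt n$ & $1$ & $1$\\
Complete binary tree & $\sqrt n$ & $\log n$ & $\log n$\\
Clique with a tail of length $\sqrt n$ & $n$ & $\sqrt n$ & $1$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude of the graph parameters.}
\label{tab:graphs}
\end{table}

The last column of Table~\ref{tab:graphs} follows from Theorem~\ref{thm:compare}(i). To bound $\sigma$ from below, use the distance to a fixed vertex on paths, cycles and hypercubes. On the tree, use the depth with opposite signs on the two subtrees. In the first three rows $\sigma$ has order $\sqrt\chi$, so the averaged ODE \eqref{eq:source} is optimal up to a constant among all flows.

On the graphs of Theorem~\ref{thm:compare}(ii), the obstacle for flows is amplification. The information that an agent needs is present among its neighbors, but extracting it takes large coefficients of both signs. An algorithm applies them in one round, whereas a flow pays for them out of its budget. By Remark~\ref{rem:rk}, so does a direct discretization with step size at most $1/\Lambda$.

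\section{Conclusions and Future Work}\label{sec:conclusions}
For Problem~\eqref{eq:problem}, we found the optimal error of flows and of algorithms on every connected undirected graph, up to universal constants, for budgets above a constant times $D\log(2D)$. The two network factors agree within $O(\sqrt{\log n})$, and their ratio is unbounded.

The largest possible ratio lies between $(\log n)^{1/4}$ and $(\log n)^{1/2}$, and we have not determined it. The separation uses the per-agent gain \eqref{eq:gain}. With negative weights, the Euclidean Lipschitz constant of the whole network can be much smaller, and the optimal rate under that normalization remains open. Finally, our optimal flow on a general graph is time-varying and has a state that grows with the budget, and our optimal algorithm may relay many vectors over an edge. It would be useful to know when small states and short messages suffice.

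\end{document}
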